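# How Much Data Can a Log-Concave Sampler Skip? An Exact Law from Lee–Yang Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given smooth convex functions $f_1,\dots,f_T$ with a strongly convex sum, and a convex prior term $f_0$, we ask how many of the $f_k$ a sampler for $\pi_T\propto e^{-\sum_{k=0}^Tf_k}$ may leave unread. In fixed dimension, earlier work places the gradient complexity at $T$ up to logarithmic factors. We determine it to second order. For every fixed non-Gaussian shape of the target on the scale $1/\sqrt T$, the number of gradient evaluations necessary and sufficient for total-variation error $\varepsilon$ is
$$T\Big(1-\frac{2\rho^2+o(1)}{\log(1/\varepsilon)}\Big),$$
as $\varepsilon\to0$ with $T$ at least a polynomial in $1/\varepsilon$. Here $\rho$ is the distance from $\mathbb R^d$ to the complex zeros of the Laplace transform of the rescaled target, that is, to its Lee–Yang zeros. The algorithm sharpens a subsampled posterior by a signed mixture of its exponential tilts. The lower bound applies the three-lines theorem at a zero. It also shows that sampling an $\alpha$-strongly log-concave distribution from gradients with Gaussian noise of variance $\varsigma^2$ needs a budget of $\Omega(\varsigma^2\alpha^{-1}\log(1/\varepsilon))$ queries, which improves the known lower bounds.

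## 1 Introduction

This paper concerns the following question about sampling from a finite sum.

**Problem 1.1.** A convex function $f_0$ is known, and convex functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are available through gradient oracles. Find the least $m$ for which some algorithm, never making more than $m$ gradient evaluations, outputs a point whose law is within total-variation (TV) distance $\varepsilon$ of $\pi_T\propto e^{-\sum_{k=0}^Tf_k}$.

Lee, Mangoubi and Vishnoi [LMV19] obtain $m=\widetilde O(T)$ as the offline counterpart of their online sampler. In an appendix they argue informally that $T/2$ gradients cannot suffice, because two random halves of the data give noticeably different posteriors.

That argument leaves a loophole. The law of the output is an *average* over the subsample, so the randomness of subsampling can stand in for some of the randomness of sampling. One could try to sample from a sharpened version of the subsampled posterior, chosen so that averaging blurs it back to $\pi_T$. We determine exactly how far this can be pushed. The issue arises in several settings:

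- **Constrained and penalized posteriors.** A constraint or a shrinkage prior acting on the scale $1/\sqrt T$ keeps the posterior non-Gaussian however large $T$ is. Sharpening then takes more than shrinking a covariance matrix.
- **Stochastic gradients.** High-accuracy sampling is possible with light-tailed gradient noise [CCDR26]. One would like to know how fast the error can fall with the number of queries.
- **Minibatch acceptance tests.** Subsampled Metropolis–Hastings methods such as [SPCC17] must accept with a prescribed probability, given only a noisy log-ratio.

Our main contribution is to show that one number governs all three: the distance $\rho$ from real space to the zeros of the Laplace transform. For a non-Gaussian shape, the best error achievable with $m$ of the $T$ terms is
$$\exp\Big(-(2\rho^2+o(1))\,\frac{m}{T-m}\Big)\qquad\text{as } m/T\to1,$$
provided $T$ is polynomially large in the inverse error. So strictly less than one pass over the data suffices, but the fraction saved vanishes as $\varepsilon\to0$. The constant $2\rho^2$ is the same for any fixed number of independent samples.

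The main obstacle in the upper bound is positivity. Undoing the subsampling noise means running a heat equation backwards, which produces a signed measure. We show that the filter attaining the optimal bias creates negative mass of no larger exponential order.

## 2 Our algorithm and results

### 2.1 Assumptions

Let $F=\sum_{k=1}^Tf_k$, and let $x^\star$ be the minimizer of $f_0+F$. We call an instance *admissible* if it satisfies the following three conditions.

**Assumption 1 (Smoothness, with constant $L$).** Each of $f_1,\dots,f_T$ is convex with $L$-Lipschitz gradient. The function $f_0:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and convex, and its domain has nonempty interior.

**Assumption 2 (Curvature of the sum, with constant $\alpha$).** $F$ is $\alpha T$-strongly convex, and $\|x^\star\|\le1$.

**Assumption 3 (Gradient moments, with constant $G\ge3\sqrt d$).**
$$\frac1T\sum_{k=1}^T\nabla f_k(x^\star)\nabla f_k(x^\star)^\top\preceq I,\qquad \frac1T\sum_{k=1}^T\|\nabla f_k(x^\star)\|^4\le G^4 .$$

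The individual terms need not be strongly convex. Assumption 3 stops a single term from moving the target by itself. Its first part also fixes the units: any known positive definite bound becomes $I$ after a linear change of variables.

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. We write $\phi_\tau$ for the density of $N(0,\tau^2I)$ and for its entire extension. The total variation norm of a signed measure is $\|\cdot\|_1$, so $\|\mu-\mu'\|_{\rm TV}=\frac12\|\mu-\mu'\|_1$.

**Definition 2.1.** For a probability measure $\nu$ on $\mathbb R^d$ with all exponential moments finite, let
$$Z(z)=\int e^{\langle z,u\rangle}\nu(du)\quad(z\in\mathbb C^d),\qquad \nu_g(du)=\frac{e^{\langle g,u\rangle}}{Z(g)}\,\nu(du)\quad(g\in\mathbb R^d).$$
Following [Biz23], call $\nu$ *tilt-stable* with constant $\Lambda$ if $\operatorname{Cov}(\nu_g)\preceq\Lambda I$ for all $g$. The *Lee–Yang radius* of $\nu$ is
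$$\rho(\nu)=\inf\{\|y\|:\ Z(g+iy)=0\text{ for some }g,y\in\mathbb R^d\}.$$
The radius of an instance is the radius of the law of $\sqrt TX$, where $X\sim\pi_T$.

Translating or tilting $\nu$ does not change its radius. For an admissible instance, the law of $\sqrt TX$ is tilt-stable with $\Lambda=1/\alpha$, by the Brascamp–Lieb inequality. Lemma 5.1 then shows that $\rho\ge\sqrt{2\alpha}$, and that $\rho$ is finite unless $\pi_T$ is Gaussian.

### 2.2 Algorithm for sampling in less than one pass

The core subroutine sees $h\sim N(g,\sigma^2I)$, with $g$ unknown, and tries to produce $n$ independent samples from $\nu_g$. It has parameters $r_0>0$ and $\kappa\in(0,\frac12]$, which Lemma 5.4 specifies. Put
$$A=2r_0/\sigma^2,\qquad s=\kappa/\sigma,\qquad \tau^2=s^{-2}-\sigma^2,$$
and define the filter
$$\lambda(w)=\frac{\phi_\tau(w)}{(2\pi s^2)^{d/2}}\int_{\|\omega\|\le A}\exp\Big(\frac{\sigma^2\|\omega\|^2}{2(1-\kappa^2)}\Big)\cos\Big(\frac{\langle\omega,w\rangle}{1-\kappa^2}\Big)\,d\omega. \tag{1}$$

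**Algorithm 1 (Sampling from a noisy tilt).** *Input:* a family of tilts $(\nu_g)$ and a vector $h$.

1. With $P_g=\nu_g^{\otimes n}\otimes N(g,I)$, form the signed measure $K_0(h)=\int\lambda(w)P_{h+w}\,dw$.
2. Draw a point from the normalized positive part of $K_0(h)$, and return its first $n$ components.

The full algorithm spends $o(T)$ evaluations learning $F$ up to a linear function. It spends the rest of its budget estimating that linear function.

**Algorithm 2 (Sampling from a finite sum).** *Input:* $\sigma>0$ and $\theta\in(0,1)$. Put $R=T^{1/(100d)}$ and $q=1/(1+\theta\sigma^2)$.

1. *(Anchor.)* Starting from $0$, take $\lceil T/\sqrt R\rceil$ steps $x\leftarrow\operatorname{prox}_{\eta f_0/T}(x-\eta\nabla f_k(x))$, with $\eta=R/T$ and independent uniform indices $k$. Call the result $a$.
2. *(Shape.)* Draw a multiset $B$ of $\lceil\sqrt T\rceil$ independent uniform indices. Fix an $R^{-3}$-net $\mathcal G$ of the ball $\{\|u\|\le R^2\}$ with $|\mathcal G|\le(3R^5)^d$, and let $[u]$ denote a nearest net point. Compute
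$$\hat v(u)=\frac{\sqrt T}{|B|}\sum_{k\in B}\big(\nabla f_k(a+u/\sqrt T)-\nabla f_k(a)\big)\quad(u\in\mathcal G),\qquad \hat J=\frac1{|B|}\sum_{k\in B}\nabla f_k(a)\nabla f_k(a)^\top.$$
Let $\hat V(u)=\int_0^1\langle\hat v([tu]),u\rangle\,dt$. Let $\hat\mu_g$ have density proportional to $\exp(\langle g,u\rangle-\hat V(u)-f_0(a+u/\sqrt T))$ on the ball.
3. *(Tilt.)* Put each index in $S$ independently with probability $q$. Abort if $|S|>qT+T/\sqrt R$. Otherwise compute
$$h=-\frac1{q\sqrt T}\sum_{k\in S}\nabla f_k(a)+\zeta,\qquad\zeta\sim N\big(0,\sigma^2(I-\theta\hat J)\big).$$
4. *(Sharpen.)* Run Algorithm 1 on $(\hat\mu_g)$ and $h$ to get $u^1,\dots,u^n$. Return $X^j=a+u^j/\sqrt T$.

If the algorithm aborts, or one of these distributions is undefined, it returns arbitrary points.

### 2.3 Results for finite sums

**Theorem 2.2 (Upper bound).** Fix $d,L,\alpha,G,n$ and $0<r<\rho_0<\infty$. There are $c,\varepsilon_0>0$ such that, for $T^{-c}\le\varepsilon\le\varepsilon_0$, Algorithm 2 with suitable parameters has the following properties. It always makes at most
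$$T\Big(1-\frac{2r^2}{\log(1/\varepsilon)}\Big)$$
gradient evaluations. On every admissible instance of radius at least $\rho_0$, the joint law of $X^1,\dots,X^n$ is within TV distance $\varepsilon$ of $\pi_T^{\otimes n}$.

The lower bound holds for every shape separately, even when the algorithm knows the shape. Let $U$ be $\alpha$-strongly convex and $L$-smooth. Let $U_0$ be closed and convex, with a domain that has nonempty interior. Put $\nu\propto e^{-U_0-U}$, and consider the instances
$$f_0(x)=U_0(\sqrt Tx),\qquad f_k(x)=\tfrac1TU(\sqrt Tx)-\langle z_k,x\rangle\quad(z_k\in\mathbb R^d). \tag{2}$$
For these, $\sqrt TX\sim\nu_g$ with $g=T^{-1/2}\sum_kz_k$. They all have radius $\rho(\nu)$.

**Theorem 2.3 (Lower bound).** Suppose that $\nu$ is not Gaussian, and let $r>\rho(\nu)$. There is $\varepsilon_0>0$ such that the following holds for $e^{-T^{1/3}}\le\varepsilon\le\varepsilon_0$. No algorithm that reads at most
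$$T\Big(1-\frac{2r^2}{\log(1/\varepsilon)}\Big)$$
of the functions $f_k$ samples with TV error $\varepsilon$ on all admissible instances (2). This is so even if it chooses them adaptively and learns each one completely.

The two theorems give the formula in the abstract for every non-Gaussian family (2). Since $\rho\ge\sqrt{2\alpha}$ always, they also show that the complexity of the whole admissible class is $T(1-\Theta(1/\log(1/\varepsilon)))$ for $T^{-c}\le\varepsilon\le\varepsilon_0$.

Both rest on a result that does not need log-concavity. For a Markov kernel $K$, define
$$\operatorname{err}_K(g)=\Big\|\int K(h)\,\phi_\sigma(h-g)\,dh-\nu_g^{\otimes n}\Big\|_{\rm TV},\qquad \mathcal E_n(\nu,\sigma)=\inf_K\sup_{g\in\mathbb R^d}\operatorname{err}_K(g).$$

**Theorem 2.4 (Sampling from a noisy tilt).** For every tilt-stable $\nu$ and every $n\ge1$,
$$\lim_{\sigma\to0}\ \sigma^2\log\frac1{\mathcal E_n(\nu,\sigma)}=2\rho(\nu)^2 .$$

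### 2.4 Applications

**A nonnegative Gaussian mean.** Take $f_k(x)=(x-z_k)^2/2$ with the constraint $x\ge0$. Then $Z(z)\propto e^{z^2/2}\operatorname{erfc}(-z/\sqrt2)$. The zeros of $\operatorname{erfc}$ closest to the real axis are approximately $-1.3548\pm1.9915\,i$ [FCC73], so $2\rho^2\approx15.86$.

**The minibatch Barker test.** Take $\nu$ uniform on $\{0,1\}$, so that $Z(z)=(1+e^z)/2$ and $\rho=\pi$. Suppose one must accept with probability $1/(1+e^{-g})$, given an $N(g,\sigma^2)$ estimate of $g$. By Theorem 2.4, the best worst-case error is $\exp(-(2\pi^2+o(1))/\sigma^2)$.

**Corollary 2.5 (Gaussian gradient noise).** Suppose an algorithm makes at most $N$ queries to an oracle that returns $V'(x)$ plus independent $N(0,\varsigma^2)$ noise. Suppose it samples from $e^{-V}$ with TV error $\varepsilon$ for every $V:\mathbb R\to\mathbb R$ with $\alpha\le V''\le\frac43\alpha$. Then
$$N\ \ge\ \frac{3\varsigma^2}{8\pi^2\alpha}\big(\log(1/\varepsilon)-16\big).$$

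The zeros matter even for posteriors that become Gaussian as $T\to\infty$.

**Corollary 2.6 (Laplace prior).** Let $d=1$, $f_0(x)=|x|$ and $f_k(x)=(x-z_k)^2/2$, and fix $p\in(0,1)$. Any algorithm that reads at most $pT$ observations has TV error at least $T^{-(1+p)/(1-p)-o(1)}$ on some admissible data set.

## 3 Related work

**Finite-sum sampling.** The table compares bounds for Problem 1.1. The earlier algorithms have polynomial dependence on $d$, which we do not claim, and [LMV19] replaces strong convexity by a weaker concentration condition. For fixed $d$ and large $T$, their bounds do not identify the leading constant. To our knowledge, the second-order term and its connection with complex zeros have not been studied.

| Work | Type | Bound |
|---|---|---|
| [LMV19] | upper | $\widetilde O(T)+\operatorname{poly}(d,1/\varepsilon,\log T)$ |
| [LST21], [CCDR26] | upper | $\widetilde O(T+(L/\alpha)\sqrt{Td})$ |
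| [LMV19] | lower, informal | $\Omega(T)$ |
| [JPS20] | lower, cost of subsampling Markov chains | $\Omega(T/\log T)$ |
| **This work** | upper and lower | $T\big(1-(2\rho^2+o(1))/\log(1/\varepsilon)\big)$ |

**Stochastic gradient lower bounds.** Chatterji, Bartlett and Long [CBL22] brought statistical decision theory to this problem. For sub-Gaussian noise, Chen, Chewi, Daskalakis and Rakhlin [CCDR26, Remark 6] record the lower bounds $\Omega(\varsigma^2/\alpha)$ and, roughly, $\Omega(\sqrt{\varsigma^2\alpha^{-1}\log(1/\varepsilon)})$. Corollary 2.5 improves both for small $\varepsilon$ and $\varsigma^2\ge\alpha$. Noise of merely bounded variance is treated in [CCDR26, OW26].

**Absorbing noise into a sampler.** Letting estimation noise replace injected noise is an established idea [CD99, AKW12]; see the survey [BDH17]. The closest precedent for Algorithm 1 is the test of Seita, Pan, Chen and Canny [SPCC17], who numerically deconvolve a Gaussian from the logistic distribution. We borrow their device of topping up the noise to a fixed variance. Our filter is a deconvolution kernel in the sense of Stefanski and Carroll [SC90].

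**Comparison of experiments and complex zeros.** The quantity $\mathcal E_n$ is Le Cam's deficiency [LeC64] of a Gaussian shift with respect to an exponential family. That it can vanish only for Gaussian $\nu$ is in the spirit of the convolution theorem of Ehm and Müller [EM83] combined with Cramér's decomposition theorem. Our contribution is the exact rate. Zeros of partition functions go back to Lee and Yang [LY52], and zero-free regions underlie Barvinok's counting algorithms [Bar16]. The three-lines theorem was used in the analysis of population recovery by Polyanskiy, Suresh and Wu [PSW17].

## 4 Proof overview

**Reducing to a noisy tilt (Lemmas 6.1, 6.2 and 7.1).** On the scale $1/\sqrt T$, the nonlinear part of each $f_k$ has size $1/T$, so a small batch estimates the sum of these parts. The linear parts have size $1/\sqrt T$ and largely cancel. Reading $m$ of them determines their sum only up to Gaussian noise of variance $\sigma^2\approx(T-m)/m$.

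**Bounding the error from below (Lemma 5.2).** Whatever an algorithm does with $h\sim N(g,\sigma^2I)$, the expectation of a bounded function of its output is entire in $g$. The corresponding expectation under $\nu_g$ can have a pole at a zero of $Z$. The three-lines theorem limits how well the first function can approximate the second on the real axis.

**Bounding the error from above (Lemmas 5.3 and 5.4).** The map $g\mapsto\nu_g$ is analytic in a tube of width $\rho$, so its Fourier transform decays like $e^{-\rho\|\xi\|}$. Undoing the noise multiplies this by $e^{\sigma^2\|\xi\|^2/2}$. The product stays small until $\|\xi\|=2\rho/\sigma^2$. Cutting off just before that frequency leaves a bias of about $e^{-2\rho^2/\sigma^2}$. A Gaussian-smoothed cutoff lets us bound the density pointwise, and so prove that it is positive outside a set of negligible mass.

## 5 Proof of the noisy-tilt theorem (Theorem 2.4)

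Throughout this section, $\nu$ is tilt-stable with constant $\Lambda$. The Hessian of $\log Z$ at $g$ is $\operatorname{Cov}(\nu_g)$. Hence, when $\nu$ is centered,
$$|Z(z)|\le Z(\operatorname{Re}z)\le e^{\Lambda\|\operatorname{Re}z\|^2/2}. \tag{3}$$

**Lemma 5.1.** We have $\rho(\nu)\ge\sqrt{2/\Lambda}$. Moreover, $\rho(\nu)=\infty$ if and only if $\nu$ is Gaussian (possibly degenerate).

*Proof.* For $u\sim\nu_g$,
$$|Z(g+iy)|/Z(g)\ge\mathbb E\cos\langle y,u-\mathbb Eu\rangle\ge1-\Lambda\|y\|^2/2,$$
which gives the first claim. The Laplace transform of a Gaussian has no zeros. Conversely, suppose that $Z$ has none. For each real $v$, the function $\zeta\mapsto Z(\zeta v)$ has order at most $2$ by (3). By Hadamard's factorization theorem it is the exponential of a quadratic. So all one-dimensional marginals of $\nu$ are Gaussian. ∎

### 5.1 Bounding the error from below

**Lemma 5.2.** Suppose $Z(g_0+iy)=0$. For $n=1$, every $\sigma>0$ and every Markov kernel $K$,
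$$\sup_{t\in\mathbb R}\ e^{-t^2}\operatorname{err}_K(g_0+ty)\ \ge\ \frac14\exp\Big(-2-\Lambda\|y\|^2-\frac{2\|y\|^2}{\sigma^2}\Big).$$

*Proof.* Replace $\nu$ by the centered translate of $\nu_{g_0}$, and shift the input and output of $K$ accordingly. We may then assume that $g_0=0$, that $Z(iy)=0$, and that (3) holds. Call the supremum $\varepsilon'$.

For $\zeta\in\mathbb C$, define
$$Q(\zeta)=\iint e^{-i\langle y,u\rangle}K(h,du)\,\phi_\sigma(h-\zeta y)\,dh.$$
This function is entire, and $|Q(\zeta)|\le\exp\big((\operatorname{Im}\zeta)^2\|y\|^2/2\sigma^2\big)$. With $\beta=1+\Lambda\|y\|^2/2$, let
$$D(\zeta)=e^{-\beta\zeta^2}\big[Z(\zeta y)Q(\zeta)-Z((\zeta-i)y)\big].$$

For real $t$, the number $Q(t)$ is the mean of $e^{-i\langle y,u\rangle}$ under the output law at $g=ty$. Its mean under $\nu_{ty}$ is $Z((t-i)y)/Z(ty)$. Therefore
$$|D(t)|\le e^{-\beta t^2}Z(ty)\cdot2\operatorname{err}_K(ty)\le2\varepsilon'.$$
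On the strip $0\le\operatorname{Im}\zeta\le2$, inequality (3) gives $|D|\le2\exp(4\beta+2\|y\|^2/\sigma^2)$. Finally, $Z(iy)=0$ and $Z(0)=1$ give $|D(i)|=e^\beta$. By the three-lines theorem,
$$e^{2\beta}\le4\varepsilon'\exp(4\beta+2\|y\|^2/\sigma^2),$$
which rearranges to the claim. ∎

### 5.2 Bounding the Fourier transform

Fix $0<r<\rho_0\le\rho(\nu)$ with $\rho_0$ finite. Let $r<r_0<r_1<r_2<\rho_0$ be equally spaced. For the rest of this section, $C$ denotes constants that depend only on $d,n,\Lambda,r,\rho_0$.

The measures $P_g=\nu_g^{\otimes n}\otimes N(g,I)$ form an exponential family whose sufficient statistic is the sum of the $n+1$ components. Let $b=b_g$ be this sum minus its mean under $P_g$, and let $M_g(w)=\mathbb E_{P_g}e^{\langle w,b\rangle}$. Then
$$\frac{dP_{g+w}}{dP_g}=\frac{e^{\langle w,b\rangle}}{M_g(w)}. \tag{4}$$
Under every $P_g$, the covariance of $b$ lies between $I$ and $\Lambda'I$, where $\Lambda'=n\Lambda+1$. So, for real $w$,
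$$e^{\|w\|^2/2}\le M_g(w)\le e^{\Lambda'\|w\|^2/2},\qquad \mathbb E_{P_g}e^{\|b\|^2/4\Lambda'}\le2^{d/2}. \tag{5}$$
The last inequality follows by averaging the upper bound on $M_g$ over $w\sim N(0,I/2\Lambda')$.

**Lemma 5.3.** For every $g$ there is a function $\gamma_g$ such that, for real $w$,
$$\frac1{M_g(w)}=\int e^{i\langle\xi,w\rangle}\gamma_g(\xi)\,d\xi,\qquad |\gamma_g(\xi)|\le Ce^{-r_2\|\xi\|},\qquad\int\gamma_g=1.$$

*Proof.* The function $M_g(w)$ equals $Z(g+w)^n$ times a nonvanishing factor, so it has no zeros with $\|\operatorname{Im}w\|<\rho_0$. For a real unit vector $v$, consider
$$\zeta\mapsto\Lambda'\rho_0^2/2-\log|M_g(\zeta v)|.$$
This is harmonic and nonnegative on $|\zeta|<\rho_0$, and equals $\Lambda'\rho_0^2/2$ at the origin. Harnack's inequality gives $|M_g(iy)|\ge1/C$ for all $\|y\|\le r_2$, uniformly in $g$.

Since $|M_g(w+iy)|=M_g(w)\,|M_{g+w}(iy)|$, the bounds (5) give
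$$|1/M_g(w+iy)|\le Ce^{-\|w\|^2/2}\qquad(\|y\|\le r_2).$$
Define $\gamma_g(\xi)=(2\pi)^{-d}\int e^{-i\langle\xi,w\rangle}M_g(w)^{-1}dw$. Shifting the contour to $w-ir_2\xi/\|\xi\|$ gives the decay. Fourier inversion gives the representation, and setting $w=0$ gives $\int\gamma_g=1$. ∎

Let $\psi$ be a function with Gaussian decay, and write $\hat\psi(\zeta)=\int\psi(w)e^{i\langle\zeta,w\rangle}dw$. By (4), Lemma 5.3 and Fubini's theorem,
$$\frac{d}{dP_g}\int\psi(w)P_{g+w}\,dw=\int\hat\psi(\xi-ib)\,\gamma_g(\xi)\,d\xi. \tag{6}$$

### 5.3 Bounding the bias and the negative mass

**Lemma 5.4.** Choose $\kappa\in(0,\frac12]$, depending only on $r$ and $\rho_0$, such that $(1+\kappa^2)r_0\le r_1$ and $(2-\kappa^2)r_0^2>2r^2$. There is $\sigma_0>0$, depending only on $d,n,\Lambda,r,\rho_0$, such that for $\sigma\le\sigma_0$:

1. $|\lambda|\le e^{C/\sigma^2}\phi_\tau$ and $\int\lambda\ge\frac12$;
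2. the kernel $K$ of Algorithm 1 satisfies $\sup_g\operatorname{err}_K(g)\le e^{-2r^2/\sigma^2}$.

*Proof.* **Step 1: the filter.** The pointwise bound on $\lambda$ is immediate from (1). Completing the square in (1) gives
$$\hat\lambda(\zeta)=e^{\sigma^2\langle\zeta,\zeta\rangle/2}\chi(\zeta),\qquad\text{where }\ \chi(\zeta)=\int_{\|\omega\|\le A}\phi_s(\zeta-\omega)\,d\omega.$$
We have $|\phi_s(\xi-ib)|=e^{\|b\|^2/2s^2}\phi_s(\xi)$. Also, $\int_{\mathbb R^d}\phi_s(\zeta-\omega)\,d\omega=1$ for complex $\zeta$. Hence
$$|\chi(\xi-ib)|\le e^{\|b\|^2/2s^2}\chi(\xi),\qquad|1-\chi(\xi-ib)|\le e^{\|b\|^2/2s^2}(1-\chi(\xi)). \tag{7}$$

Put $\varepsilon_\sigma=\exp(-(2-\kappa^2)r_0^2/\sigma^2)$. We claim that, for real $\xi$,
$$1-\chi(\xi)\le2^{d/2}\varepsilon_\sigma e^{r_0\|\xi\|},\qquad e^{\sigma^2\|\xi\|^2/2}\chi(\xi)\le e^{r_1\|\xi\|}. \tag{8}$$
Note that $\chi(\xi)=\mathbb P(\|\xi+sW\|\le A)$ for a standard Gaussian $W$. Since $\mathbb Ee^{\|W\|^2/4}=2^{d/2}$,
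$$1-\chi(\xi)\le2^{d/2}e^{-(A-\|\xi\|)_+^2/4s^2}\le2^{d/2}e^{r_0^2s^2-r_0(A-\|\xi\|)}.$$
This is the first inequality in (8).

For the second, if $\|\xi\|\le A$ then $\sigma^2\|\xi\|^2/2\le r_0\|\xi\|$. Otherwise write $t=\sigma^2\|\xi\|=2r_0+\delta$ with $\delta>0$. Projecting $W$ on the direction of $\xi$ gives $\chi(\xi)\le e^{-\delta^2/2\kappa^2\sigma^2}$. It remains to note that
$$\frac{t^2}2-\frac{\delta^2}{2\kappa^2}=r_0t+r_0\delta+\frac{\delta^2}2-\frac{\delta^2}{2\kappa^2}\le r_0t+r_0\delta-\frac{\delta^2}{4\kappa^2}\le r_0t+\kappa^2r_0^2\le r_1t.$$
This proves (8). In particular $\int\lambda=\chi(0)\in[1-C\varepsilon_\sigma,1]$, which completes Statement 1.

From now on, take $\sigma$ small enough that $1/2s^2\le1/8\Lambda'$.

**Step 2: the bias.** We have
$$\int K_0(h)\phi_\sigma(h-g)\,dh=\int(\lambda*\phi_\sigma)(w)P_{g+w}\,dw,$$
and the Fourier transform of $\lambda*\phi_\sigma$ is $\chi$. By (5)–(8) and Lemma 5.3,
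$$\Big\|\int K_0(h)\phi_\sigma(h-g)\,dh-P_g\Big\|_1\le\mathbb E_{P_g}e^{\|b\|^2/2s^2}\int(1-\chi)\,|\gamma_g|\le C\varepsilon_\sigma. \tag{9}$$

**Step 3: the negative mass.** By (6), the density of $K_0(h)$ with respect to $P_h$ is $e^{-\sigma^2\|b\|^2/2}I_h(b)$, where $b=b_h$ and
$$I_h(b)=\int\Psi_b(\xi)\gamma_h(\xi)\,d\xi,\qquad \Psi_b(\xi)=e^{\sigma^2\|\xi\|^2/2-i\sigma^2\langle\xi,b\rangle}\chi(\xi-ib).$$
The number $I_h(b)$ is real because $\lambda$ is real. By (7) and (8), $|\Psi_b(\xi)|\le e^{\|b\|^2/2s^2}e^{r_1\|\xi\|}$. Since $r_1<r_2$, it follows that $|I_h(b)|\le Ce^{\|b\|^2/2s^2}$.

Put $b_0=4r_0\sqrt{\Lambda'}$, and suppose first that $\|b\|\le b_0/\sigma$. Then $e^{\|b\|^2/2s^2}\le e^{b_0^2/2\kappa^2}$, which is a constant. Also $\sigma^2|\langle\xi,b\rangle|\le\sigma b_0\|\xi\|$. So, by (7) and (8), the function
$$\xi\mapsto\sup_{\|b\|\le b_0/\sigma}|\Psi_b(\xi)-1|$$
tends to $0$ pointwise as $\sigma\to0$, and is at most $Ce^{r_1\|\xi\|}$. Dominated convergence against $Ce^{-r_2\|\xi\|}$ shows that $I_h(b)\to1$, uniformly in $h$ and in such $b$. Thus the density is positive on $\{\|b\|\le b_0/\sigma\}$ once $\sigma\le\sigma_0$.

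By (5), the negative part of $K_0(h)$ therefore has mass at most
$$C\,\mathbb E_{P_h}\big[e^{\|b\|^2/8\Lambda'};\ \|b\|>b_0/\sigma\big]\le Ce^{-b_0^2/8\Lambda'\sigma^2}=Ce^{-2r_0^2/\sigma^2}\le C\varepsilon_\sigma.$$

**Step 4: conclusion.** The total mass of $K_0(h)$ is $\chi(0)$. By Steps 1 and 3, passing to the normalized positive part changes $K_0(h)$ by at most $C\varepsilon_\sigma$ in $\|\cdot\|_1$. Combining this with (9) and discarding the last component gives $\operatorname{err}_K(g)\le C\varepsilon_\sigma$. For small $\sigma$ this is at most $e^{-2r^2/\sigma^2}$, by the choice of $\kappa$. ∎

*Proof of Theorem 2.4.* Lemma 5.4 shows that the lower limit is at least $2r^2$ for every $r<\rho(\nu)$. Since $\mathcal E_n\ge\mathcal E_1$, Lemma 5.2 shows that the upper limit is at most $2\|y\|^2$ for every zero $g_0+iy$ of $Z$. ∎

## 6 Proof of the upper bound (Theorem 2.2)

In this section, implied constants depend only on the quantities fixed in Theorem 2.2, and $T$ is large. Define
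$$V(u)=F(a+u/\sqrt T)-F(a)-\langle\nabla F(a),u\rangle/\sqrt T,\qquad g_0=-\nabla F(a)/\sqrt T.$$
Let $\mu_g$ have density proportional to $\exp(\langle g,u\rangle-V(u)-f_0(a+u/\sqrt T))$ on $\mathbb R^d$. Then $\mu_{g_0}$ is the law of $\sqrt T(X-a)$ for $X\sim\pi_T$. So the family $(\mu_g)$ is tilt-stable with constant $1/\alpha$ and has radius at least $\rho_0$. Finally, let $J=\frac1T\sum_k\nabla f_k(a)\nabla f_k(a)^\top$.

### 6.1 Bounding the error in the shape

**Lemma 6.1.** Steps 1 and 2 of Algorithm 2 use $O(T/\sqrt R)$ evaluations. With probability $1-O(1/R)$, both of the following hold:

1. $\frac1T\sum_k\|\nabla f_k(a)\|^4=O(1)$, $J\preceq(1+O(1/R))I$, and $\|\hat J-J\|\le1/R$;
2. $\|\hat\mu_g-\mu_g\|_{\rm TV}=O(1/R)$ for all $g$ with $\|g-g_0\|\le2R$.

*Proof.* Since $\sqrt T=R^{50d}$, the cost is $\lceil T/\sqrt R\rceil+O(R^{5d}\sqrt T)=O(T/\sqrt R)$.

Let $e_i$ be the mean squared distance from the $i$th iterate of Step 1 to $x^\star$. The proximal map is nonexpansive, and it sends $x^\star-\eta\nabla F(x^\star)/T$ to $x^\star$. So Assumptions 1–3 give
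$$e_{i+1}\le(1-2\eta\alpha+2\eta^2L^2)e_i+2\eta^2d\le(1-\eta\alpha)e_i+2\eta^2d.$$
Hence $\mathbb E\|a-x^\star\|^2\le e^{-\alpha\sqrt R}+2\eta d/\alpha=O(R/T)$. By Markov's inequality, $\|a-x^\star\|\le R/\sqrt T$ with probability $1-O(1/R)$. Condition on such an $a$.

The first two bounds in Statement 1 now follow from Assumptions 1 and 3. By Chebyshev's inequality, the third fails with probability $O(R^2/|B|)$.

For $u\in\mathcal G$, the estimate $\hat v(u)$ has mean $\nabla V(u)$ and mean squared error at most $L^2R^4/|B|$. So $\|\hat v-\nabla V\|\le R^{-3}$ on all of $\mathcal G$, except with probability $O(R^{5d+10}/|B|)=O(1/R)$. Since $\nabla V$ is $L$-Lipschitz, we then have $|\hat V-V|\le(1+L)/R$ on the ball of radius $R^2$.

It remains to bound the mass of $\mu_g$ outside this ball. The mode of $\mu_g$ is $1/\alpha$-Lipschitz in $g$, so its norm is at most $R+2R/\alpha\le R^2/2$. If $W$ is $\alpha$-strongly convex with minimum $W(0)=0$, then $W(v/2)\le W(v)-\alpha\|v\|^2/8$. Integrating this inequality gives
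$$\mathbb E_{\mu_g}e^{\alpha\|u-\mathrm{mode}\|^2/8}\le2^d.$$
So $\mu_g(\|u\|>R^2)=O(1/R)$, and Statement 2 follows. ∎

### 6.2 Bounding the distance to Gaussian noise

**Lemma 6.2.** Fix $\theta\in(0,1)$, let $\sigma\le1$, and condition on an outcome of Steps 1 and 2 for which the conclusions of Lemma 6.1 hold. Then Step 3 aborts with probability $O(1/R)$. If the abort rule is ignored,
$$\|\mathcal L(h)-N(g_0,\sigma^2I)\|_{\rm TV}=O(1/R+\sigma^{-3}T^{-1/2}).$$

*Proof.* The first claim is Chebyshev's inequality. For the second, write
$$h-g_0=\zeta+\sum_kY_k,\qquad Y_k=(1-\mathbf 1_{k\in S}/q)\,\nabla f_k(a)/\sqrt T.$$
The $Y_k$ are independent and centered. Their covariances sum to $\frac{1-q}qJ=\theta\sigma^2J$. Since $q\ge\frac12$, we have $\|Y_k\|\le\|\nabla f_k(a)\|/\sqrt T$. So their third absolute moments sum to $O(T^{-1/2})$, as do those of Gaussians with the same covariances.

By Lemma 6.1, $\operatorname{Cov}(\zeta)\succeq\frac{1-\theta}2\sigma^2I$. Hence, for any Borel set $E$, the function $v\mapsto\mathbb P(v+\zeta\in E)$ has third derivatives $O(\sigma^{-3})$. Replace the $Y_k$ one at a time by Gaussians with the same covariances, as in Lindeberg's argument. This changes the probability of $E$ by $O(\sigma^{-3}T^{-1/2})$ in total.

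After the replacement, $h$ has law $N(g_0,\sigma^2(I+\theta(J-\hat J)))$. This is within TV distance $O(\|J-\hat J\|)=O(1/R)$ of $N(g_0,\sigma^2I)$. ∎

### 6.3 Setting the constants

*Proof of Theorem 2.2.* Set
$$r'=\frac{r+\rho_0}2,\qquad\theta=\frac r{r'},\qquad\sigma^2=\frac{2r'^2}{\log(2/\varepsilon)},$$
and take the filter of Lemma 5.4 for the pair $(r',\rho_0)$. Because $T\ge\varepsilon^{-1/c}$, choosing $\varepsilon_0$ small makes $T$ large and $\sigma$ small.

*Cost.* The algorithm makes at most $qT+O(T/\sqrt R)$ evaluations. As $\varepsilon\to0$,
$$1-q=\frac{2rr'-o(1)}{\log(1/\varepsilon)},$$
while $1/\sqrt R$ is at most a fixed positive power of $\varepsilon$. Since $rr'>r^2$, the stated budget holds for small $\varepsilon_0$.

*Accuracy.* Condition on an outcome for which the conclusions of Lemma 6.1 hold. Let $K_0,K$ be the objects that Algorithm 1 builds from $(\mu_g)$. Let $\hat K_0,\hat K$ be those it builds from $(\hat\mu_g)$.

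Suppose $\|h-g_0\|\le R$. Split the integral defining $K_0(h)$ at $\|w\|=R$. Lemmas 5.4 and 6.1 give
$$\|\hat K_0(h)-K_0(h)\|_1\le e^{C/\sigma^2}\Big(O(1/R)+2\int_{\|w\|>R}\phi_\tau\Big)=e^{C/\sigma^2}O(1/R).$$
Both positive parts have mass at least $\int\lambda\ge\frac12$. So the same bound holds for $\|\hat K(h)-K(h)\|_1$, up to a factor of $4$.

Since $\sigma^{-2}=O(\log T)$, Lemma 6.2 lets us replace $h$ by an exact $N(g_0,\sigma^2I)$ variable at a cost of $O(1/R)$. That variable lies within $R$ of $g_0$ with probability $1-O(1/R)$. By Lemma 5.4, applying $K$ to it gives a law within $e^{-2r'^2/\sigma^2}=\varepsilon/2$ of $\mu_{g_0}^{\otimes n}$.

The total error, including the failure probability in Lemma 6.1, is therefore at most
$$\frac\varepsilon2+e^{C/\sigma^2}O(1/R)\le\frac\varepsilon2+(2/\varepsilon)^{C/2r'^2}\,O\big(\varepsilon^{1/(100dc)}\big).$$
This is at most $\varepsilon$ when $c$ and $\varepsilon_0$ are small enough. ∎

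## 7 Proof of the lower bounds (Theorem 2.3 and the corollaries)

### 7.1 Reducing an adaptive algorithm to a kernel

Let $u_g$ denote the mode of $\nu_g$, where $\nu\propto e^{-U_0-U}$.

**Lemma 7.1.** For $\theta\in(0,1)$ there are $T_0,c>0$, depending only on $d$ and $\theta$, with the following property. Let $T\ge T_0$ and $1\le m<T$. Suppose an algorithm reads at most $m$ terms and has TV error at most $\varepsilon$ on all admissible instances (2). Then, for $\sigma^2=\theta(T-m)/m$, some kernel $K$ satisfies
$$\operatorname{err}_K(g)\le\varepsilon+e^{-c\sqrt T}\qquad\text{whenever }\ \|g\|+\|u_g\|+\|\nabla U(u_g)\|\le T^{1/4}.$$

*Proof.* Let $\xi_1,\dots,\xi_T$ be independent $N(0,\theta I)$ vectors, and let $\bar\xi_j$ be the mean of the first $j$. In (2), take
$$z_k=g/\sqrt T+\xi_k-\bar\xi_T.$$
For every outcome, the rescaled target is exactly $\nu_g$.

We first check admissibility for $g$ as in the statement. Assumptions 1 and 2 hold, with $x^\star=u_g/\sqrt T$. Moreover,
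$$\nabla f_k(x^\star)=(\nabla U(u_g)-g)/\sqrt T-(\xi_k-\bar\xi_T),$$
and the first term has norm at most $T^{-1/4}$. Consider the two quantities
$$\Big\|\frac1T\sum_k\xi_k\xi_k^\top\Big\|^{1/2}\qquad\text{and}\qquad\Big(\frac1T\sum_k\|\xi_k-\bar\xi_T\|^4\Big)^{1/4}.$$
Both are $T^{-1/4}$-Lipschitz functions of $(\xi_k)$. Their means are at most $\sqrt\theta+\sqrt{d/T}$ and $2\sqrt d$, respectively. By Gaussian concentration, Assumption 3 fails with probability at most $e^{-c\sqrt T}$.

Run the algorithm on this random instance, and stop it if it tries to exceed its budget. Its rescaled output has law within $\varepsilon+e^{-c\sqrt T}$ of $\nu_g$.

We may assume that it reads exactly $m$ terms and is told $z_k$ when it reads $f_k$. Given its coins and the values seen so far, the unread $z_k$ are exchangeable. So the values it sees, in order, have the law of $(z_1,\dots,z_m)$ and are independent of its coins. Put
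$$h=\frac{\sqrt T}m\sum_{j\le m}z_j=g+\sqrt T(\bar\xi_m-\bar\xi_T)\sim N(g,\sigma^2I).$$
For $j\le m$, the residuals $z_j-h/\sqrt T=\xi_j-\bar\xi_m$ are jointly independent of $h$, and their law does not involve $g$. The whole run can therefore be simulated from $h$ alone. This simulation is the kernel $K$. ∎

*Proof of Theorem 2.3.* Choose a zero $g_0+iy$ of $Z$ and $\theta<1$ with $\|y\|^2<\theta r^2$. Let $\ell=\log(1/\varepsilon)$, and suppose an algorithm succeeds with $m=\lfloor T(1-2r^2/\ell)\rfloor$. Then $\sigma^2\ge2\theta r^2/\ell$ in Lemma 7.1.

Since $T\ge\ell^3$, choosing $\varepsilon_0$ small makes $T$ large and $e^{-c\sqrt T}\le\varepsilon$. For $g=g_0+ty$ with $|t|\le\sqrt\ell$, the norms of $g$, $u_g$ and $\nabla U(u_g)$ are all $O(\sqrt\ell)=O(T^{1/6})$. So $\operatorname{err}_K(g)\le2\varepsilon$ for these $t$. For larger $|t|$ we have $e^{-t^2}\le\varepsilon$. Lemma 5.2 now gives
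$$2\varepsilon\ \ge\ \tfrac14e^{-2-\|y\|^2/\alpha}\,\varepsilon^{\|y\|^2/\theta r^2}.$$
The exponent of $\varepsilon$ on the right is less than $1$, so this is false for small $\varepsilon$. ∎

### 7.2 Proofs for the applications

*Proof of Corollary 2.5.* Let $U(u)=u^2/2-\log\cosh(u/2)$, so that $\frac34\le U''\le1$. For $\nu\propto e^{-U}$ we have $Z(z)=e^{z^2/2}\cosh(z/2)$. Thus $Z(i\pi)=0$, and $\nu$ is tilt-stable with $\Lambda=\frac54$.

Take $V(x)=U(\beta x)-g\beta x$ with $\beta^2=4\alpha/3$. Wherever it is made, a query is equivalent to an independent $N(g,\varsigma^2/\beta^2)$ observation. The mean of $N$ such observations is sufficient for $g$. So the algorithm is a kernel with $\sigma^2=3\varsigma^2/(4\alpha N)$. Lemma 5.2 gives $\varepsilon\ge e^{-16}e^{-2\pi^2/\sigma^2}$, which is the claim. ∎

*Proof of Corollary 2.6.* Up to additive constants, these are the instances (2) with $U(u)=u^2/2$ and $U_0(u)=\delta|u|$, where $\delta=T^{-1/2}$. Here $\Lambda=1$. Up to normalization,
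$$Z(z)=\sqrt{2\pi}\,e^{z^2/2}+\int e^{zu}\psi(u)\,du,\qquad\psi(u)=e^{-u^2/2}(e^{-\delta|u|}-1).$$
At the origin, $\psi'$ jumps by $-2\delta$, while $\psi$ and $\psi''$ have no jump. Elsewhere $|\psi'''(u)|=O(\delta e^{-u^2/4})$. Three integrations by parts show that the integral equals $-2\delta/z^2+O(\delta/|z|^3)$ for $|\operatorname{Re}z|\le1$.

Let $y_0$ be the large positive solution of $\sqrt{2\pi}\,e^{-y_0^2/2}=2\delta/y_0^2$, so that $y_0^2\sim\log T$. As $T\to\infty$, locally uniformly in $\zeta\in\mathbb C$,
$$\frac{y_0^2}{2\delta}\,Z(iy_0+\zeta/y_0)\longrightarrow e^{i\zeta}+1.$$
By Hurwitz's theorem at $\zeta=\pi$, the function $Z$ has a zero $g_0+iy$ with $g_0=o(1)$ and $y^2\sim\log T$.

Apply Lemma 7.1 with $m=\lfloor pT\rfloor$ at the points $g_0+ty$, $|t|\le\log T$. Lemma 5.2 then gives
$$\varepsilon+e^{-c\sqrt T}+e^{-\log^2T}\ \ge\ T^{-1-\frac{2p}{\theta(1-p)}-o(1)}.$$
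Since $\theta<1$ is arbitrary, the claim follows. ∎

## 8 Discussion and future work

**Smaller errors and higher dimension.** Theorem 2.3 holds down to $\varepsilon=e^{-T^{1/3}}$, but we prove the matching upper bound only for $\varepsilon\ge T^{-c}$. The constants $c$ and $\varepsilon_0$ depend on the dimension. We also count only gradient evaluations, and not the work of integrating and sampling in Algorithm 1. We do not know whether the constant $2\rho^2$ can be attained in time polynomial in $d$.

**Random budgets.** Our lower bounds concern a fixed budget. They do not apply to algorithms whose cost is bounded only in expectation, since such an algorithm may occasionally read everything.

**Weaker curvature assumptions.** The concentration condition of [LMV19] does not force distant tilts of the target to have bounded covariance. Our lower bound applies to their offline class, but an exact law for that class would presumably need a local version of the Lee–Yang radius.
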